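\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\V}{\mathcal V}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Rec}{\mathcal R}
\newcommand{\im}{\mathrm i}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vd}{\mathbf d}
\newcommand{\ve}{\mathbf e}
\newcommand{\vh}{\mathbf h}
\newcommand{\vn}{\mathbf n}
\newcommand{\vr}{\mathbf r}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vH}{\mathbf H}
\newcommand{\vR}{\mathbf R}
\newcommand{\vS}{\mathbf S}
\newcommand{\vW}{\mathbf W}
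\newcommand{\vZ}{\mathbf Z}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Stable Blind Deconvolution with a Minimal Number of Correlations via Convex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many correlation measurements are needed to recover every pair of coprime complex signals of lengths
$L_1\le L_2$, and we attain this number by a convex program. With $N=L_1+L_2$, the known semidefinite program uses the
cross-correlation and both autocorrelations, which are $4N-4$ real numbers. We show that $2N+2L_1-3$ linear combinations
of them suffice, and that no decoder can work with fewer. For arbitrary additive noise $\vn$ our program has error at
most $\sqrt2\|\vn\|/\sigma$, where $\sigma$ is the smallest non-zero singular value of the normalized Sylvester matrix.
This bound has no dimension factor, and on self-reciprocal signals no exact decoder improves it by more than $\sqrt2$.
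Below an explicit noise level the program returns exactly the non-convex least-squares estimate. We also characterize
all sets of correlation lags which allow recovery.
\end{abstract}

\section{Introduction}

A receiver which sees only the convolution of an unknown message with an unknown channel cannot separate the two, since
the zeros of the $z$-transform can be distributed among the factors in many ways. Second-order information resolves such
ambiguities, and has been used for this purpose in blind channel identification \cite{TXHK95} and in vectorial phase
retrieval \cite{RDN13}. Jaganathan and Hassibi \cite{JH16} showed that a semidefinite program (SDP) recovers almost every
pair of signals from its cross-correlation and both autocorrelations. Walk, Jung, Pfander and Hassibi
\cite[Thm.~1]{WJPH17} proved this for every pair with no common zeros and with non-vanishing first and last
coefficients. For lengths $L_1\le L_2$ and $N=L_1+L_2$, these data consist of $4N-4$ independent real
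numbers.\footnote{The count $3N-3$ in \cite{WJPH17} refers to complex entries and describes the same $4N-4$ real numbers.
All our counts are over $\R$.}

The pairs which are determined by the full data were later characterized in \cite{FUCB22,UFCB23}. In \cite{WJH17} it was
observed that, without noise, one autocorrelation can be computed from the other one and the convolution by a polynomial
division; the noisy case was studied there numerically for Huffman sequences. The best error bound for a convex program
known to us is due to Walk and Hassibi \cite[Thm.~2]{WH17}. It concerns the least-squares SDP for real signals and the
full data, and bounds the noise amplification by
\begin{align}
  2N\left(\frac{23N^2}{\sigma^2\sigma_-}+\frac1{\sigma^2}+\frac{4\sqrt2}{\sigma_-}\right).\label{eq:old}
\end{align}
Here $\sigma\le1$ is the smallest non-zero singular value of the normalized Sylvester matrix. The number $\sigma_-$ is the
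same quantity after time-reversal of one signal, so a second coprimality condition is needed.

In this work we improve the recovery theorem of \cite{WJPH17} to the optimal number of measurements. We give a convex
program which recovers every coprime complex pair from $2N+2L_1-3\le 3N-3$ real numbers, and whose noise amplification is
at most $\sqrt2/\sigma$ in place of \eqref{eq:old}. The program adds to the least-squares objective an indefinite
quadratic form in the correlations. This form vanishes on rank-one matrices, and its gradient at the unknown signal is
twice the dual certificate of \cite{JH16}. We first analyse the ambiguities of partial correlation data, which gives the
lower bounds (Theorem~\ref{thm:lower}). Then we prove the main result (Theorem~\ref{thm:main}) and characterize the
sufficient sets of lags (Theorem~\ref{thm:lags}). Finally, we show that for small noise the program has the optimal
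amplification at every single coprime pair (Theorem~\ref{thm:tight}).

\section{Ambiguities of Partial Correlations}

Throughout, $1\le L_1\le L_2$, $N=L_1+L_2$ and $m_j=L_j-1$. We write $\vx=(\vx_1,\vx_2)\in\C^{L_1}\times\C^{L_2}=\C^N$
and identify $\vx_j$ with the polynomial $X_j(z)=\sum_k x_{j,k}z^k$.

Let $\Pol_k$ be the space of polynomials of formal degree $k$, with $\Pol_k=\{0\}$ for $k<0$. As in \cite{UFCB23} we allow
zeros at infinity. Thus the value of $U\in\Pol_k$ at $\infty$ is the coefficient of $z^k$, a non-zero $U$ has exactly $k$
zeros in $\hat\C=\C\cup\{\infty\}$, formal degrees add under multiplication, and divisibility takes the zeros at $\infty$
into account. The involution $U^*(z)=z^k\overline{U(1/\bar z)}$ on $\Pol_k$ is multiplicative and reflects the zeros at
the unit circle $\T$. The \emph{self-reciprocal} polynomials $U=U^*$ form a real subspace $\Rec_k$ with
$\Pol_k=\Rec_k\oplus\im\Rec_k$. On vectors and matrices, which are written in bold, $*$ is the conjugate transpose.

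\begin{definition}[Coprime Pairs]
We call $\vx$ \emph{coprime} if $X_1\in\Pol_{m_1}$ and $X_2\in\Pol_{m_2}$ are non-zero and have no common zero in $\hat\C$.
\end{definition}

The coprime pairs form an open set, which contains all pairs admitted in \cite[Thm.~1]{WJPH17}.

For a Hermitian $N\times N$ matrix $\vZ$ with blocks $\vZ_{ij}\in\C^{L_i\times L_j}$ we define
\begin{align*}
  \A(\vZ)=(\A_{ij}(\vZ))_{i,j=1,2},\qquad \A_{ij}(\vZ)_k=\sum_l(\vZ_{ij})_{l+k,l}.
\end{align*}
Here $k\in\mathbb Z$ is the \emph{lag}, and $\A_{ij}(\vZ)$ is supported on $-m_j\le k\le m_i$. The correlations of $\vx$ are
$\vb=(\va_{ij})=\A(\vx\vx^*)$. They satisfy
\begin{align}
  \sum_k a_{ij,k}z^k=X_i(z)\overline{X_j(z)}=z^{-m_j}X_i(z)X_j^*(z),\qquad z\in\T.\label{eq:corr}
\end{align}
In particular, $\va_{12}$ is the convolution of $\vx_1$ with the conjugate-time-reversal of $\vx_2$. The map $\A$ takes
values in the real vector space $\B$ of all quadruples $\vd=(\vd_{ij})$ with the above supports and with
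$d_{ji,k}=\overline{d_{ij,-k}}$. It has dimension $4N-4$. On sequences and on $\B$ we use the Euclidean norm and the real
part $\langle\cdot,\cdot\rangle$ of the usual inner product, so that $\|\vd\|^2=\sum_{i,j}\|\vd_{ij}\|^2$.

\begin{definition}[Designs]
A \emph{design} is a real subspace $\V\subseteq\B$. Its data are $P\vb$, where $P$ is the orthogonal projection onto
$\V$. The design is \emph{identifying} if any two coprime pairs with the same data agree up to a global phase.
\end{definition}

Observing $p$ real-valued linear functionals of $\vb$ is equivalent to a design of dimension at most $p$. Two mutually
orthogonal subspaces will be important:
\begin{align*}
  \B_-=\{\vd\in\B:\vd_{11}+\vd_{22}=0\},\qquad \B_+=\{\vd\in\B:\vd_{11}=\vd_{22},\ \vd_{12}=0\}.
\end{align*}
We denote their projections by $P_-$ and $P_+$. The design $\B_-$ observes the cross-correlation and the differences
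$a_{11,k}-a_{22,k}$ for $|k|<L_1$. Hence
\begin{align*}
  \dim\B_-=2(N-1)+(2L_1-1)=2N+2L_1-3.
\end{align*}
The next lemma shows that every direction in $\B_-$ produces an ambiguity if it is not observed. It is proved in
Appendix~\ref{app:factor}.

\begin{lemma}\label{lem:factor}
For every non-zero $\vd\in\B_-$ there are a coprime $\vu\in\C^N$ and a vector $\vw\in\C^N$ such that
$\vd=\A(\im(\vu\vw^*-\vw\vu^*))$.
\end{lemma}

\begin{theorem}\label{thm:lower}
The following holds for all $1\le L_1\le L_2$.
\begin{enumerate}
\item[(i)] Every identifying design satisfies $\V^\perp\cap\B_-=\{0\}$, and hence $\dim\V\ge2N+2L_1-3$.
\item[(ii)] Let $\Psi$ be any continuous map from the coprime pairs to $\R^p$. If $\va_{12}$ and $\Psi(\vx)$ distinguish
all coprime pairs up to global phase, then $p\ge2L_1-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $0\ne\vd\in\V^\perp\cap\B_-$, and take $\vu,\vw$ from Lemma~\ref{lem:factor}. For small $t>0$ both
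$\vy_\pm=\vu\pm\im t\vw$ are coprime, and $\A(\vy_-\vy_-^*-\vy_+\vy_+^*)=2t\vd$. They have the same data since $P\vd=0$,
and they do not agree up to phase since $\vd\neq0$. So for an identifying design $P$ is injective on $\B_-$.

(ii) Let $G=(z-\frac12)^{m_1}$ and $R=(z-\frac12)^{m_2-m_1}$. Consider all $H\in\Pol_{m_1}$ of norm $\epsilon<\|G\|$ for
which $\rho(H)=\sum_kh_k\overline{g_k}$ is real. They form a sphere of dimension $2L_1-2$. Define $\vx(H)$ by
\begin{align*}
  X_1=G+H,\qquad X_2=((G-H)R)^*.
\end{align*}
For small $\epsilon$ the zeros of $X_1$ lie in $0<|z|<1$ and those of $X_2$ in $1<|z|<\infty$, so $\vx(H)$ is coprime.
The product $X_1X_2^*=(G^2-H^2)R$ is the same for $H$ and $-H$. If $p\le2L_1-2$, the Borsuk--Ulam theorem gives an $H$ with
$\Psi(\vx(H))=\Psi(\vx(-H))$. These two pairs do not agree up to phase. Indeed, $G+H=e^{\im\phi}(G-H)$ implies
$\|G\|^2+\rho(H)=e^{\im\phi}(\|G\|^2-\rho(H))$. Both numbers $\|G\|^2\pm\rho(H)$ are positive, so $e^{\im\phi}=1$ and
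$H=0$, a contradiction.
\end{proof}

\begin{remark}
By (ii), the count $2N+2L_1-3$ cannot be lowered even if the convolution is supplemented by non-linear side information
unrelated to correlations. The pairs in the proof of (ii) have non-vanishing first and last coefficients, so this bound
also holds within the class of \cite{WJPH17}. The use of the Borsuk--Ulam theorem for continuous measurements is
classical, see \cite{DHM89}.
\end{remark}

\section{Blind Deconvolution with Minimal Correlations via SDP}

The Sylvester matrix $\vS_\vx$ of $\vx$ maps $\vh=(\vh_1,\vh_2)\in\C^N$ to the coefficients of $X_2H_1-X_1H_2$. This is
the cross-relation of \cite{XLTK95}, and $\vW_\vx=\vS_\vx^*\vS_\vx$ is the dual certificate of \cite{JH16,WJPH17}. We set
\begin{align*}
  \sigma=\sigma(\vx)=\min_{\vh\neq0,\ \vx^*\vh=0}\frac{\|\vS_\vx\vh\|}{\|\vx\|\,\|\vh\|}.
\end{align*}
We always have $\vW_\vx\vx=0$. For coprime $\vx$ it holds (Appendix~\ref{app:sylvester})
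\begin{align}
  \ker\vW_\vx=\C\vx,\qquad 0<\sigma\le1,\qquad \vW_\vx\succeq\sigma^2(\|\vx\|^2\mathbf I-\vx\vx^*).\label{eq:gap}
\end{align}

\subsection{A Quadratic Form on the Correlations}

The matrix $\vW_\vx$ depends on the unknown signal, so a decoder cannot minimize $\tr(\vW_\vx\vZ)$ directly. We use
instead the fixed quadratic form
\begin{align}
  Q(\vd)=2\langle\vd_{11},\vd_{22}\rangle-2\|\vd_{12}\|^2=\|P_+\vd\|^2-\|P_-\vd\|^2=\langle J\vd,\vd\rangle,
  \qquad J=P_+-P_-.\label{eq:Q}
\end{align}
The second equality follows from
\begin{align*}
  \|P_+\vd\|^2=\frac12\sum_{|k|<L_1}|d_{11,k}+d_{22,k}|^2,\qquad
  \|P_-\vd\|^2=\frac12\sum_{|k|<L_1}|d_{11,k}-d_{22,k}|^2+2\|\vd_{12}\|^2 .
\end{align*}
In the language of optics, $Q$ is a multiple of the Lorentz form of the Stokes parameters, integrated over frequency.
Keeping only the lag $k=0$ in the first sum gives
\begin{align}
  \|P_+\A(\vZ)\|^2\ge\tfrac12(\tr\vZ)^2.\label{eq:trace}
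\end{align}
We write $\A^*\vd$ for the Hermitian matrix with $\tr((\A^*\vd)\vZ)=\langle\vd,\A(\vZ)\rangle$ for all Hermitian $\vZ$.

\begin{lemma}\label{lem:form}
Let $\vx\in\C^N$ and $\vb=\A(\vx\vx^*)$. Let $\vZ$ be Hermitian and $\vd=\A(\vZ-\vx\vx^*)$. Then
\begin{align}
  \vW_\vx=\A^*J\vb,\qquad Q(\vb)=0,\qquad Q(\A(\vZ))=2\tr(\vW_\vx\vZ)+Q(\vd).\label{eq:identity}
\end{align}
If $\vx$ is coprime and $\vZ\succeq0$, then also
\begin{align}
  \frac{\sigma^2}2\|\vZ-\vx\vx^*\|_F^2\le\tr(\vW_\vx\vZ)+\|P_+\vd\|^2.\label{eq:growth}
\end{align}
\end{lemma}

\begin{proof}
We polarize \eqref{eq:Q} and use \eqref{eq:corr} and Parseval's identity. With the normalized measure on $\T$ we get
\begin{align*}
  \langle J\vb,\A(\vh\vh^*)\rangle
  &=\int_\T\Big(|X_1|^2|H_2|^2+|X_2|^2|H_1|^2-2\operatorname{Re}\big(X_1\overline{X_2}\,\overline{H_1}H_2\big)\Big)\\
  &=\int_\T|X_2H_1-X_1H_2|^2=\vh^*\vW_\vx\vh
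\end{align*}
for every $\vh$. This is the first identity, and $\vh=\vx$ gives the second. The third follows by expanding $Q(\vb+\vd)$
and using $\vW_\vx\vx=0$.

If $\vZ\succeq0$, then $\|\vZ\|_F\le\tr\vZ$, and hence
\begin{align*}
  \|\vZ-\vx\vx^*\|_F^2\le(\tr\vZ)^2-2\vx^*\vZ\vx+\|\vx\|^4
  =(\tr\vZ-\|\vx\|^2)^2+2(\|\vx\|^2\tr\vZ-\vx^*\vZ\vx).
\end{align*}
The first term is at most $2\|P_+\vd\|^2$ by \eqref{eq:trace}. The second is at most $2\tr(\vW_\vx\vZ)/\sigma^2$ by
\eqref{eq:gap}. Since $\sigma\le1$, this proves \eqref{eq:growth}.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $\V$ be a design which contains $\B_-$, and let $\vx\in\C^N$ be coprime. Suppose that we observe
$\vv=P\A(\vx\vx^*)+\vn$ with an arbitrary $\vn\in\V$. Then the program
\begin{align}
  \min_{\vZ\succeq0}\ F(\vZ),\qquad F(\vZ)=Q(\A(\vZ))+2\|P\A(\vZ)-\vv\|^2,\label{eq:program}
\end{align}
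is convex and has a solution, and every solution $\vZ^\#$ satisfies
\begin{align}
  \|\vZ^\#-\vx\vx^*\|_F\le\frac{\sqrt2}{\sigma(\vx)}\,\|\vn\|.\label{eq:bound}
\end{align}
In particular, for $\vn=0$ the unique solution is $\vx\vx^*$. With $\V=\B_-$, every coprime pair is thus recovered up to
global phase from $2N+2L_1-3$ real measurements, which is the minimum over all identifying designs.
\end{theorem}

\begin{remark}
The choice $\V=\B$ gives the data of \cite{JH16,WJPH17,WH17}, and \eqref{eq:bound} uses the same norms as
\eqref{eq:old}. The program needs neither $\sigma$ nor the noise level. It minimizes a convex quadratic function over the
positive-semidefinite $N\times N$ matrices and can therefore be written as an SDP. For $\V=\B_-$ the objective equals,
up to a constant,
\begin{align*}
  \|P_+\A(\vZ)\|^2+\|P_-\A(\vZ)-2\vv\|^2 .
\end{align*}
So one doubles the data, replaces the unobserved sum of the autocorrelations by zero, and solves a least-squares problem.
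\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\V\supseteq\B_-$, we have
\begin{align}
  Q(\vd)\ge\|P_+\vd\|^2-\|P\vd\|^2\qquad\text{for all }\vd\in\B.\label{eq:dominate}
\end{align}
Hence the form $Q(\vd)+2\|P\vd\|^2$ is positive semidefinite, and $F$ is convex. By \eqref{eq:dominate} and
\eqref{eq:trace},
\begin{align*}
  F(\vZ)\ge\tfrac12(\tr\vZ)^2+\|P\A(\vZ)-2\vv\|^2-2\|\vv\|^2 ,
\end{align*}
so $F$ attains its minimum on the positive-semidefinite cone.

Let $\vZ^\#$ be a minimizer and $\vd=\A(\vZ^\#-\vx\vx^*)$. The matrices $\vZ_t=(1-t)\vx\vx^*+t\vZ^\#$ are feasible for
$0\le t\le1$, and \eqref{eq:identity} gives
\begin{align*}
  F(\vZ_t)=2t\tr(\vW_\vx\vZ^\#)+t^2Q(\vd)+2\|tP\vd-\vn\|^2.
\end{align*}
The derivative at $t=1$ is not positive, that is,
\begin{align*}
  \tr(\vW_\vx\vZ^\#)+Q(\vd)+2\|P\vd\|^2-2\langle P\vd,\vn\rangle\le0.
\end{align*}
We insert \eqref{eq:dominate} and complete the square to obtain
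\begin{align*}
  \tr(\vW_\vx\vZ^\#)+\|P_+\vd\|^2+\|P\vd-\vn\|^2\le\|\vn\|^2.
\end{align*}
Now \eqref{eq:bound} follows from \eqref{eq:growth}. The minimality of the count is Theorem~\ref{thm:lower}(i).
\end{proof}

\begin{remark}
Penalties which vanish on rank-one matrices have been used in phase retrieval before, for example
$\tr\vZ-\|\vZ\|_F$ in \cite{YX14}, where the resulting program is not convex. The idea of choosing a non-convex penalty
so that the whole objective stays convex is known from sparse regularization, see \cite{Sel17}. It can be used here
because the negative space $\B_-$ of $Q$ is observed.
\end{remark}

\subsection{Subsets of Lags}

We now ask which individual correlation coefficients can be omitted. Let $I_j=-I_j\subseteq\{-m_j,\dots,m_j\}$ be the
observed lags of $\va_{jj}$, and let $I_{12}\subseteq\{-m_2,\dots,m_1\}$ be the observed lags of $\va_{12}$. In blind
deconvolution the autocorrelation values are often prior knowledge, for example from a codebook, while the convolution is
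measured with noise. We therefore treat this noise model.

\begin{theorem}\label{thm:lags}
The lags $I_1,I_2,I_{12}$ give an identifying design if and only if
\begin{align}
  I_{12}=\{-m_2,\dots,m_1\}\qquad\text{and}\qquad I_1\cup I_2\supseteq\{-m_1,\dots,m_1\}.\label{eq:cover}
\end{align}
Assume \eqref{eq:cover}, let $\vx$ be coprime and let $\tilde\va=\va_{12}+\ve$ with $\ve\in\C^{N-1}$. Then
\begin{align}
  \min_{\vZ\succeq0}\ \langle\A_{11}(\vZ),\A_{22}(\vZ)\rangle+\|\A_{12}(\vZ)-2\tilde\va\|^2
  \quad\text{s.t.}\quad \A_{jj}(\vZ)_k=a_{jj,k}\quad(k\in I_j,\ j=1,2)\label{eq:lagprogram}
\end{align}
is a convex program and has a solution. For $\ve=0$ its unique solution is $\vx\vx^*$. For arbitrary $\ve$ and each $j$
with $0\in I_j$, every solution satisfies $\|\vZ^\#_{jj}-\vx_j\vx_j^*\|_F\le2\|\ve\|/\sigma$.
\end{theorem}

\begin{proof}
If a lag $k$ is missing from $I_{12}$, let $\vd_{12}$ be the indicator of $\{k\}$ and $\vd_{11}=\vd_{22}=0$. If a lag
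$|k|\le m_1$ is missing from $I_1\cup I_2$, let $\vd_{11}=-\vd_{22}$ be the indicator of $\{k,-k\}$ and $\vd_{12}=0$. In
both cases $0\neq\vd\in\V^\perp\cap\B_-$, so the design is not identifying by Theorem~\ref{thm:lower}(i).

Now assume \eqref{eq:cover}, and fix $j$ with $0\in I_j$. In each term of
$\langle\A_{11}(\vZ),\A_{22}(\vZ)\rangle$ one factor is fixed by the constraints. So this expression is affine on the
feasible set, and the program is convex. For a feasible $\vZ$ and $\vd=\A(\vZ-\vx\vx^*)$, the supports of $\vd_{11}$ and
$\vd_{22}$ are disjoint, and hence $Q(\vd)=-2\|\vd_{12}\|^2$. By \eqref{eq:identity} the objective equals
\begin{align*}
  \tfrac12Q(\A(\vZ))+2\|\A_{12}(\vZ)-\tilde\va\|^2+2\|\tilde\va\|^2
  =\tr(\vW_\vx\vZ)+\|\vd_{12}-2\ve\|^2+2\|\tilde\va\|^2-2\|\ve\|^2 .
\end{align*}
The constraint at lag $0$ gives $\tr\vZ_{jj}=\|\vx_j\|^2>0$. The sum of $\vW_\vx$ and the projection onto block $j$ is
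positive definite by \eqref{eq:gap}. So the sublevel sets are compact, and a solution $\vZ^\#$ exists. Differentiating
along $\vZ_t$ at $t=1$, as in the previous proof, gives
\begin{align*}
  \tr(\vW_\vx\vZ^\#)+2\|\vd_{12}-\ve\|^2\le2\|\ve\|^2 .
\end{align*}
If $\ve=0$, then $\vZ^\#=\lambda\vx\vx^*$ by \eqref{eq:gap}, and the trace of block $j$ forces $\lambda=1$. In particular,
the design is identifying.

In general, let $\mathbf\Pi$ be the orthogonal projection onto the vectors which are supported on block $j$ and
orthogonal to $\vx$. Then $\sigma^2\|\vx\|^2\mathbf\Pi\preceq\vW_\vx$ by \eqref{eq:gap}, and therefore
\begin{align*}
  \|\vZ^\#_{jj}-\vx_j\vx_j^*\|_F^2\le2\|\vx_j\|^4-2\vx_j^*\vZ^\#_{jj}\vx_j
  =2\|\vx_j\|^2\tr(\mathbf\Pi\vZ^\#)\le\frac{4\|\ve\|^2}{\sigma^2}.
\end{align*}
\end{proof}

\begin{remark}
At each lag $|k|<L_1$ it is enough to know one of the two autocorrelations, and the choice may change from lag to lag. If
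one autocorrelation is known completely and $\ve=0$, identifiability already follows from the division in \cite{WJH17}.
Theorem~\ref{thm:lags} needs no division and allows zeros on the unit circle also in the noisy case.
\end{remark}

\section{Robustness and Optimality}

Let again $\V\supseteq\B_-$. For isotropic Gaussian noise, the maximum likelihood estimate is the solution of the
non-convex problem
\begin{align}
  \min_{\vy\in\C^N}\|P\A(\vy\vy^*)-\vv\|.\label{eq:ls}
\end{align}
We show that the convex program \eqref{eq:program} computes it when the noise is small. For
$\vd=\A(\vy\vy^*-\vx\vx^*)$ and coprime $\vx$, Lemma~\ref{lem:form} and $Q(\A(\vy\vy^*))=0$ give
\begin{align}
  \|P_+\vd\|^2+2\|\vS_\vx\vy\|^2=\|P_-\vd\|^2,\qquad
  \|\vy\vy^*-\vx\vx^*\|_F\le\frac{\sqrt2}{\sigma}\|P_-\vd\|.\label{eq:rankone}
\end{align}
On the tangent space $T_\vx=\{\vx\vh^*+\vh\vx^*:\vh\in\C^N\}$ we define the \emph{local condition number}
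\begin{align*}
  \kappa=\max_{0\neq\vH\in T_\vx}\frac{\|\vH\|_F}{\|P\A(\vH)\|}.
\end{align*}
Taking $\vy=\vx+t\vh$ and $t\to0$ in \eqref{eq:rankone} shows that $\kappa\le\sqrt2/\sigma$. We call a map $\mathcal D$
from $\V$ to the $N\times N$ matrices an \emph{exact decoder} if $\mathcal D(P\A(\vy\vy^*))=\vy\vy^*$ for all coprime
$\vy$.

\begin{theorem}\label{thm:tight}
In the setting of Theorem~\ref{thm:main} the following holds.
\begin{enumerate}
\item[(i)] If $\|\vn\|\le\sigma^2\|\vx\|^2/(5\sqrt{L_2})$, then \eqref{eq:ls} has a solution $\vy$ which is unique up to
phase, and $\vy\vy^*$ is the unique solution of \eqref{eq:program}.
\item[(ii)] For fixed $\vx$ and $\vn\to0$ we have $\|\vZ^\#-\vx\vx^*\|_F\le\kappa\|\vn\|+O(\|\vn\|^2)$. Every exact
decoder satisfies
\begin{align*}
  \limsup_{\vn\to0}\frac{\|\mathcal D(P\vb+\vn)-\vx\vx^*\|_F}{\|\vn\|}\ge\kappa .
\end{align*}
\item[(iii)] If $X_1$ and $X_2$ are self-reciprocal, then $\kappa\ge1/\sigma$, even for the full design $\V=\B$.
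\end{enumerate}
\end{theorem}

\begin{proof}
(i) We construct a dual certificate at the non-convex optimum, a strategy used for synchronization in \cite{BBS14}. By
$Q(\A(\vy\vy^*))=0$ and \eqref{eq:trace},
\begin{align}
  \|P\A(\vy\vy^*)\|\ge\|P_-\A(\vy\vy^*)\|=\|P_+\A(\vy\vy^*)\|\ge\|\vy\|^2/\sqrt2\qquad\text{for all }\vy.\label{eq:coercive}
\end{align}
So \eqref{eq:ls} has a solution. Let $\vy$ be any solution, and put
\begin{align*}
  \vr=P\A(\vy\vy^*)-\vv,\qquad\vR=\A^*\vr,\qquad\vd=\A(\vy\vy^*-\vx\vx^*).
\end{align*}
Comparison with $\vx$ gives $\|\vr\|\le\|\vn\|$, and hence $\|P\vd\|=\|\vr+\vn\|\le2\|\vn\|$. Since
$2\|\vn\|<\|\vx\|^2/\sqrt2$, inequality \eqref{eq:coercive} applied to $\vx$ shows that $\vy\ne0$. Stationarity of $\vy$
gives $\vR\vy=0$. Therefore $\widetilde\vW=\vW_\vy+2\vR$ satisfies $\widetilde\vW\vy=0$.

By \eqref{eq:identity} we have $\widetilde\vW-\vW_\vx=\A^*(J\vd+2\vr)$, and by \eqref{eq:rankone} we have
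$\|J\vd\|\le\sqrt2\|P_-\vd\|\le2\sqrt2\|\vn\|$. Every unit vector $\vh$ satisfies
$\|\A(\vh\vh^*)\|^2=\int_\T(|H_1|^2+|H_2|^2)^2\le L_2$. Thus, in the operator norm,
\begin{align*}
  \|\widetilde\vW-\vW_\vx\|\le(2+2\sqrt2)\sqrt{L_2}\,\|\vn\|<\sigma^2\|\vx\|^2 .
\end{align*}
By \eqref{eq:gap} and Weyl's inequality, $\widetilde\vW$ has $N-1$ positive eigenvalues. Hence
$\widetilde\vW\succeq0$ with kernel $\C\vy$. For $\vZ\succeq0$ and $\vd'=\A(\vZ-\vy\vy^*)$ we apply
\eqref{eq:identity} at $\vy$, and then \eqref{eq:dominate} and \eqref{eq:trace}, to get
\begin{align*}
  F(\vZ)-F(\vy\vy^*)=2\tr(\widetilde\vW\vZ)+Q(\vd')+2\|P\vd'\|^2
  \ge2\tr(\widetilde\vW\vZ)+\tfrac12(\tr\vZ-\|\vy\|^2)^2 .
\end{align*}
The right-hand side is non-negative and vanishes only for $\vZ=\vy\vy^*$. Since $\vy$ was an arbitrary solution of
\eqref{eq:ls}, both uniqueness claims follow.

(ii) Choose the phase of $\vy$ so that $\vx^*\vy\ge0$, and let $\vh=\vy-\vx$. Then
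$\|\vh\|\|\vx\|\le\|\vy-\vx\|\|\vy+\vx\|\le\sqrt2\|\vy\vy^*-\vx\vx^*\|_F$, so $\|\vh\|=O(\|\vn\|)$ by \eqref{eq:bound}.
Since $\vR\vy=0$,
\begin{align*}
  \langle\vr,P\vd\rangle=-\vx^*\vR\vx=-\vh^*\vR\vh=O(\|\vn\|^3).
\end{align*}
Expanding $\|\vn\|^2=\|P\vd-\vr\|^2$ now gives $\|P\vd\|\le\|\vn\|+O(\|\vn\|^2)$. The matrix $\vy\vy^*-\vx\vx^*$ differs
from $\vx\vh^*+\vh\vx^*\in T_\vx$ by $\vh\vh^*=O(\|\vn\|^2)$, which proves the upper bound.

For the lower bound, let $\vx\vh^*+\vh\vx^*$ attain $\kappa$. For small $t$ the vector $\vy_t=\vx+t\vh$ is coprime. With the
noise $\vn=P\A(\vy_t\vy_t^*-\vx\vx^*)$ an exact decoder returns $\vy_t\vy_t^*$, and the quotient tends to $\kappa$ as
$t\to0$.

(iii) The antiunitary involution $(H_1,H_2)\mapsto(H_1^*,H_2^*)$ commutes with $\vW_\vx$, because
$X_2H_1^*-X_1H_2^*=(X_2H_1-X_1H_2)^*$. So the eigenvalue $\sigma^2\|\vx\|^2$ has an eigenvector $\vh$ with
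self-reciprocal $H_1,H_2$, and $\vx^*\vh=0$. The matrix $\vH=\im(\vh\vx^*-\vx\vh^*)\in T_\vx$ has norm
$\sqrt2\|\vx\|\|\vh\|$. The sequence $\A_{ij}(\vH)$ consists of the coefficients of $\im(H_iX_j-X_iH_j)$, which vanishes
for $i=j$. Hence $\|\A(\vH)\|=\sqrt2\|\vS_\vx\vh\|=\sigma\|\vH\|_F$.
\end{proof}

\section{Conclusion}

Exactly $2N+2L_1-3$ real linear measurements of the correlations are necessary and sufficient to recover every coprime
pair, and a convex program attains this number. Its noise amplification is at most $\sqrt2/\sigma$ at all noise levels,
which is within a factor $\sqrt2$ of the optimum on self-reciprocal pairs. In the limit of small noise it is optimal for
every coprime pair. Our lower bounds on the number of measurements concern the recovery of all coprime pairs. We do not
determine how few measurements a convex program needs for typical random signals.

\appendices

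\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}

The lemma is an indefinite spectral factorization. The existence of such factorizations for matrix polynomials of
constant signature is known \cite{GLR82}, \cite[Thm.~2]{DH18}, and Step~2 below is the usual extraction of zeros. We need
in addition prescribed degrees and a coprime column, so we give a complete proof.

A \emph{column of level} $\alpha\in\mathbb Z$ is a pair $U=(U_1,U_2)$ with $U_j\in\Pol_{m_j-\alpha}$. For columns $U,V$ of
levels $\alpha,\beta$ we define a $2\times2$ matrix $[U,V]$ and a polynomial $\Delta$ by
\begin{align*}
  [U,V]_{ij}=\im(U_iV_j^*-V_iU_j^*)\in\Pol_{m_i+m_j-\alpha-\beta},\qquad\Delta=U_1V_2-U_2V_1 .
\end{align*}
For any polynomial $G$ and self-reciprocal $R_1,R_2,T_1,T_2$ of matching formal degrees, direct expansion gives
\begin{gather}
  [U,V]=[V,-U],\qquad[GU,V]=[U,G^*V],\qquad\det[U,V]=-\Delta\Delta^*,\label{eq:rules}\\
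  [R_1U+R_2V,\ T_1U+T_2V]=(R_1T_2-R_2T_1)[U,V].\label{eq:bilinear}
\end{gather}
We encode $\vd$ by the matrix $D$ with entries $D_{ij}=z^{m_j}\sum_kd_{ij,k}z^k\in\Pol_{m_i+m_j}$, so that
$D_{ji}=D_{ij}^*$. By \eqref{eq:corr} and polarization, we have to write $D$ as the bracket of two columns of level $0$, the
first of which is coprime.

\emph{Step 1: Removing the common divisor.}
Let $\Gamma\in\Pol_\gamma$ be a greatest common divisor of the entries of $D$. Then $\Gamma^*$ is one as well, so we can
scale $\Gamma$ to be self-reciprocal. Write $D=\Gamma E$ and $m=m_1+m_2-\gamma$. Then $E(\zeta)\neq0$ for all
$\zeta\in\hat\C$. On $\T$ the matrix $(z^{-m_j}D_{ij})$ is Hermitian, and its trace is zero because $\vd\in\B_-$. Its
determinant is therefore $-\frac12\sum_{i,j}|D_{ij}|^2$. Since $\Gamma^2=z^\gamma|\Gamma|^2$ on $\T$, we get
$z^{-m}\det E=-\frac12\sum_{i,j}|E_{ij}|^2$ away from the zeros of $\Gamma$, and by continuity on all of $\T$. Thus
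\begin{align}
  E_{ij}=E_{ji}^*\in\Pol_{m_i+m_j-\gamma},\qquad z^{-m}\det E(z)<0\quad(z\in\T).\label{eq:E}
\end{align}
In particular $0\neq\det E\in\Pol_{2m}$, so $m\ge0$.

\emph{Step 2: Factorization with arbitrary levels.}
We claim that \eqref{eq:E} implies $E=[U,V]$ with levels $\alpha+\beta=\gamma$. We prove this for arbitrary integers
$m_1,m_2$ by induction on $m$. By symmetry we may assume $m_1\le m_2$.

Let $m=0$. If $m_1=m_2$, then $E$ is a constant Hermitian matrix with negative determinant. It is congruent to
$\left(\begin{smallmatrix}0&\im\\-\im&0\end{smallmatrix}\right)$, which is the claim with $\alpha=\beta=m_1$. If
$m_1<m_2$, then $E_{11}\in\Pol_{m_1-m_2}$ is zero. We take $U=-\im(E_{12},E_{22}/2)$ of level $m_1$ and $V=(0,1)$ of level
$m_2$.

Let $m>0$. Then $\det E$ has a zero $\zeta\in\hat\C\setminus\T$. If the first row of $E(\zeta)$ is non-zero, the second is
a multiple of it. In this case we choose $T\in\Pol_{m_2-m_1}$ whose value at $\zeta$ is this multiple. We subtract $T$
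times the first row from the second row, and $T^*$ times the first column from the second column. This preserves
\eqref{eq:E}. It also does not affect the claim, since it acts on brackets by the invertible substitution
$U_2\mapsto U_2-TU_1$, $V_2\mapsto V_2-TV_1$.

So we may assume that some row $j$ vanishes at $\zeta$. Let $G\in\Pol_1$ have the zero $\zeta$. Then $G$ divides row $j$ and
$G^*$ divides column $j$. Since $\zeta\notin\T$, the product $GG^*$ divides $E_{jj}$. Dividing row $j$ by $G$ and column
$j$ by $G^*$ gives a matrix which satisfies \eqref{eq:E} with $m_j-1$ in place of $m_j$. We factor it by induction and
multiply $U_j$ and $V_j$ by $G$.

\emph{Step 3: Both levels can be made non-negative.}
We return to the matrix $E$ of Step~1. If $E_{11}=0$, then also $E_{22}=0$, because $\vd\in\B_-$. Since
$0\le\gamma\le m_1+m_2$, we can choose $0\le\alpha\le m_1$ and $0\le\beta\le m_2$ with $\alpha+\beta=\gamma$. We split the
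zeros of $E_{12}$ to write $E_{12}=\im U_1V_2^*$ with $U_1\in\Pol_{m_1-\alpha}$ and $V_2\in\Pol_{m_2-\beta}$, and take
$U=(U_1,0)$ and $V=(0,V_2)$.

Let $E_{11}\ne0$, and suppose that one of the levels from Step~2 is negative. By \eqref{eq:rules} we may assume that it is
$\alpha$. We may also move the greatest common divisor of $V_1,V_2$ to $U$, which can only lower $\alpha$. Then $V$
vanishes nowhere on $\hat\C$. Since $E_{11}\neq0$, we have $V_1\ne0$, and hence $\beta\le m_1$. For
$k=-\alpha=\beta-\gamma$ it follows that
\begin{align*}
  2k\le2m_1-2\gamma\le m .
\end{align*}
By \eqref{eq:rules} and \eqref{eq:E}, none of the $m$ zeros of $\Delta\in\Pol_m$ lies on $\T$. So at least $k$ of them,
counted with multiplicity, lie on the same side of $\T$. They define a divisor $G\in\Pol_k$ of $\Delta$ which has no zero
in common with $G^*$.

We next find $T\in\Pol_{\beta-\alpha}$ such that $G^*$ divides $T$ and $G$ divides both entries of $U-TV$. At a zero
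$\zeta$ of $G$ of multiplicity $\mu$, choose $j$ with $V_j(\zeta)\neq0$, and require that $T$ agrees with $U_j/V_j$ to order
$\mu$. Then the other entry $U_l-TV_l$ also vanishes to order $\mu$, since
\begin{align*}
  V_j(U_l-TV_l)=V_l(U_j-TV_j)\pm\Delta .
\end{align*}
Together with divisibility by $G^*$, these are $2k$ Hermite interpolation conditions. They can be met because
$\beta-\alpha=\gamma+2k\ge2k$. (A node at $\infty$ is handled by a M\"obius change of the variable.)

The polynomial $R=T+T^*$ is self-reciprocal, and $G$ divides $T^*$. Hence $U-RV=GU'$ with a column $U'$ of level $0$. By
\eqref{eq:rules} and \eqref{eq:bilinear},
\begin{align*}
  E=[U-RV,V]=[U',G^*V],
\end{align*}
and the new levels are $0$ and $\gamma$.

\emph{Step 4: Restoring the common divisor.}
We now have $E=[U,V]$ with $\alpha,\beta\ge0$ and $\alpha+\beta=\gamma$. For
$(R_1,R_2)\in\Pol_\alpha\times\Pol_\beta$ the column $\widetilde U=R_1U+R_2V$ has level $0$. Consider the following
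conditions:
\begin{enumerate}
\item[(a)] $R_1$ and $R_2$ are non-zero and have no common zero;
\item[(b)] both entries of $\widetilde U$ are non-zero polynomials;
\item[(c)] $\widetilde U(\zeta)\ne0$ at each of the finitely many zeros $\zeta$ of $\Delta$.
\end{enumerate}
Each of them fails only on a proper algebraic subset of $\Pol_\alpha\times\Pol_\beta$. For (a) this follows from the
resultant. For (b) it holds because $\Delta\neq0$, so no row $(U_j,V_j)$ is zero. For (c) it holds because $E(\zeta)\ne0$,
so $U(\zeta)$ and $V(\zeta)$ are not both zero. A non-zero complex polynomial cannot vanish on the whole real form
$\Rec_\alpha\times\Rec_\beta$. Hence there are self-reciprocal $R_1,R_2$ which satisfy (a)--(c).

Where $\Delta(\zeta)\ne0$, the vectors $U(\zeta),V(\zeta)$ are independent, so $\widetilde U(\zeta)\neq0$ by (a). With (b)
and (c) this shows that $\widetilde U$ is coprime. By (a) and Appendix~\ref{app:sylvester} there are $T_1\in\Pol_\alpha$ and
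$T_2\in\Pol_\beta$ with $R_1T_2-R_2T_1=\Gamma$. Since $R_1,R_2,\Gamma$ are self-reciprocal, we may replace $T_j$ by
$(T_j+T_j^*)/2$. Then \eqref{eq:bilinear} gives $D=\Gamma E=[\widetilde U,\,T_1U+T_2V]$, where both columns have level
$0$. \hfill$\square$

\section{Sylvester Matrix}\label{app:sylvester}

We collect the standard facts used above. Let $X_1\in\Pol_\alpha$ and $X_2\in\Pol_\beta$ be non-zero without common zeros,
and consider the map
\begin{align*}
  \Pol_\alpha\times\Pol_\beta\to\Pol_{\alpha+\beta},\qquad(H_1,H_2)\mapsto X_2H_1-X_1H_2 .
\end{align*}
If $X_2H_1=X_1H_2$, then $X_1$ divides $H_1$. Both have the same formal degree, so $H_1=\lambda X_1$ and then
$H_2=\lambda X_2$ for some $\lambda\in\C$. The kernel is therefore one-dimensional, and by counting dimensions the map is
onto.

For a coprime $\vx$ this shows that $\ker\vW_\vx=\C\vx$. So $\sigma^2\|\vx\|^2$ is the smallest of the $N-1$ positive
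eigenvalues of $\vW_\vx$, which gives $\sigma>0$ and the matrix inequality in \eqref{eq:gap}. Finally, $\vS_\vx$ has $L_1$
columns of norm $\|\vx_2\|$ and $L_2$ columns of norm $\|\vx_1\|$. Hence
\begin{align*}
  (N-1)\sigma^2\|\vx\|^2\le\tr\vW_\vx=L_1\|\vx_2\|^2+L_2\|\vx_1\|^2\le(N-1)\|\vx\|^2,
\end{align*}
and $\sigma\le1$.

\begin{thebibliography}{99}

\bibitem{TXHK95} L.~Tong, G.~Xu, B.~Hassibi, and T.~Kailath, ``Blind channel identification based on second-order
statistics: a frequency-domain approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~1, pp.~329--334, 1995.

\bibitem{RDN13} O.~Raz, N.~Dudovich, and B.~Nadler, ``Vectorial phase retrieval of 1-D signals,'' \emph{IEEE Trans.
Signal Process.}, vol.~61, no.~7, pp.~1632--1643, 2013.

\bibitem{JH16} K.~Jaganathan and B.~Hassibi, ``Reconstruction of signals from their autocorrelation and
cross-correlation vectors, with applications to phase retrieval and blind channel estimation,'' arXiv:1610.02620, 2016.

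\bibitem{WJPH17} P.~Walk, P.~Jung, G.~E.~Pfander, and B.~Hassibi, ``Blind deconvolution with additional autocorrelations
via convex programs,'' arXiv:1701.04890, 2017.

\bibitem{FUCB22} J.~Flamant, K.~Usevich, M.~Clausel, and D.~Brie, ``Polarimetric phase retrieval: uniqueness and
algorithms,'' arXiv:2206.12868, 2022.

\bibitem{UFCB23} K.~Usevich, J.~Flamant, M.~Clausel, and D.~Brie, ``On factorization of rank-one auto-correlation matrix
polynomials,'' arXiv:2308.15106, 2023.

\bibitem{WJH17} P.~Walk, P.~Jung, and B.~Hassibi, ``Short-message communication and FIR system identification using
Huffman sequences,'' arXiv:1702.00160, 2017.

\bibitem{WH17} P.~Walk and B.~Hassibi, ``Stable blind deconvolution over the reals from additional autocorrelations,''
arXiv:1710.07879, 2017.

\bibitem{DHM89} R.~A.~DeVore, R.~Howard, and C.~Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.},
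vol.~63, pp.~469--478, 1989.

\bibitem{XLTK95} G.~Xu, H.~Liu, L.~Tong, and T.~Kailath, ``A least-squares approach to blind channel identification,''
\emph{IEEE Trans. Signal Process.}, vol.~43, no.~12, pp.~2982--2993, 1995.

\bibitem{YX14} P.~Yin and J.~Xin, ``PhaseLiftOff: an accurate and stable phase retrieval method based on difference of
trace and Frobenius norms,'' arXiv:1406.6761, 2014.

\bibitem{Sel17} I.~Selesnick, ``Sparse regularization via convex analysis,'' \emph{IEEE Trans. Signal Process.},
vol.~65, no.~17, pp.~4481--4494, 2017.

\bibitem{BBS14} A.~S.~Bandeira, N.~Boumal, and A.~Singer, ``Tightness of the maximum likelihood semidefinite relaxation
for angular synchronization,'' arXiv:1411.3272, 2014.

\bibitem{GLR82} I.~Gohberg, P.~Lancaster, and L.~Rodman, ``Factorization of selfadjoint matrix polynomials with constant
signature,'' \emph{Linear and Multilinear Algebra}, vol.~11, pp.~209--224, 1982.

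\bibitem{DH18} C.~Diao and B.~Han, ``Generalized matrix spectral factorization and quasi-tight framelets with minimum
number of generators,'' arXiv:1806.07961, 2018.

\end{thebibliography}
\end{document}
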